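# The integrality gap in the buyer's price of American contingent claims

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pennanen and King showed that, in a finite frictionless market, the buyer's price of an American contingent claim is unchanged when fractional exercise is allowed. This is known to fail under frictions. We determine by how much it can fail. Consider $N$ identical cash-settled claims with discounted payoffs in $[0,1]$, in any $K$-period market where surplus cash can be kept. The gap between fractional and integer exercise is at most a recursively defined constant of order $\sqrt{\min\{N,K\}}$, which is below $1/\mathrm e$ when $N=1$. The constant is best possible for all $N$ and $K$. When the risky holdings are confined to a closed convex set containing the origin, the worst-case gap over arbitrage-free markets is zero if the set is a cone, and equals this constant otherwise. For conical markets, such as those with proportional transaction costs or statically traded options, we find the sharp lower bound on the integer price in terms of the relaxed one. With statically traded options, linear programming followed by rounding has the best additive guarantee attainable in polynomial time, unless P = NP.

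## 1 Introduction

The holder of an *American contingent claim* (ACC) with payoff process $X=(X_k)_{k=0}^K$ selects one stage $k$ and collects $X_k$. The *buyer's price* is the largest amount that the holder can borrow against the claim and repay with certainty by exercising and trading. Because the exercise decision is binary, this price is the value of a mixed-integer problem. Allowing fractions of the claim to be exercised at different stages gives a relaxation, which is a linear program in the standard market models.

Pennanen and King [13, Theorem 3] showed that the relaxation is exact in finite frictionless markets; see also Camcı and Pınar [4]. They deduced that the buyer's price is both the max-min and the min-max of the expected payoff over stopping times and martingale measures [13, Theorem 4], an identity also found in Föllmer and Schied [6, Chapter 6]. They formulated the buyer's problem under portfolio constraints as well, without studying its relaxation.

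Later work has shown that exactness is fragile. It fails under proportional transaction costs, as shown by Pınar and Camcı [14] and by Roux and Zastawniak [17], who developed the pricing theory for gradual exercise. Bayraktar, Huang and Zhou [1, Example 2.1] showed that a single statically traded European option can separate the max-min from the min-max, and Bayraktar and Zhou [2] identified the min-max as the price of a divisible claim. Sufficient conditions for the absence of a gap are given by Belomestny, Hübner, Krätschmer and Nolte [3] for certain families of measures in continuous time, and by Misirpashayev [12] for model-free bounds on Bermudan options with convex payoffs. These results say whether there is a gap. We know of none that determines how large it can be.

This paper answers that question for a batch of $N$ cash-settled claims with discounted payoffs in $[0,1]$. Let $b_N$ be the buyer's price when only whole claims can be exercised, and let $\tilde b_N$ be the relaxed price. Assuming only that surplus cash can be kept and that the market offers no unlimited riskless profit, we prove
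$$0\le \tilde b_N-b_N\le\gamma_{K+1}(N)\le \frac{N^{N+1}\mathrm e^{-N}}{N!}\le\sqrt{\frac N{2\pi}},$$
where the constants $\gamma_m(N)$ come from a short recursion. No convexity is required. For comparison, rounding the cumulative amount exercised gives a bound of order $\min\{N,K\}$, whereas $\gamma_{K+1}(N)$ is of order $\sqrt{\min\{N,K\}}$.

The constants are exact. The supremum of the gap over finite arbitrage-free markets with $K\ge1$ periods is as follows.

| Market | Supremum of $\tilde b_N-b_N$ | For $N=1$ |
|---|---|---|
| risky holdings in a given closed convex cone | $0$ | $0$ |
| cash and one stock, any given proportional cost rate in $(0,1)$ | $\gamma_K(N)$ | $(1-\frac1K)^K$ |
| cash and one statically traded option | $\gamma_K(N)$ | $(1-\frac1K)^K$ |
| risky holdings in a given closed convex set containing $0$, not a cone | $\gamma_{K+1}(N)$ | $(1-\frac1{K+1})^{K+1}$ |

The first row contains the theorem of Pennanen and King and follows from a standard argument. The other rows are, to our knowledge, new. So are two further results: a sharp form of the minimax identity for an arbitrary closed convex set of measures on a finite space, and an NP-hardness result with the same constant $\gamma_K(N)$.

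Our rounding uses the method of conditional expectations, as in Raghavan [15]. Using the same potential function to guide an adversary is an idea of Spencer [18]. The constants are familiar from other problems: $N^N\mathrm e^{-N}/N!$ appears in the correlation gap of Yan [19], and the curve in Corollary 8 is a reflection of the one in the prophet inequality of Hill and Kertz [9], which compares a stopping rule with complete foresight. The hardness proof rests on a theorem of Guruswami and Lee [8].

Section 2 sets up the model and the constants. Section 3 proves the upper bound and builds the trees used in all the lower bounds. Sections 4 and 5 treat portfolio constraints and conical markets. Section 6 concerns computation, and Section 7 gives an explicit exercise rule for infinite probability spaces and continuous time.

## 2 Preliminaries

Until Section 7, information is described by a finite scenario tree with stages $k=0,\dots,K$, where $K\ge1$. The set $\Xi$ of scenarios consists of the paths from the root to the leaves, and each has positive probability. The children of a node $\nu$ form the set $\mathcal C(\nu)$. An adapted process is a function on the nodes. All amounts are discounted, that is, expressed in units of a numeraire, which we call cash.

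A *market* is a set $\mathcal A$ of adapted cash-flows $F=(F_k)_{k=0}^K$. Its elements are the cash-flows whose recipient can end up solvent without initial wealth. The buyer's price of a cash-flow is
$$B(F)=\sup\{V\mid (F_0-V,F_1,\dots,F_K)\in\mathcal A\}.$$
We make two standing assumptions.

1. If $F\in\mathcal A$ and $F'$ is adapted with $\sum_{l\le k}F'_l\ge\sum_{l\le k}F_l$ for all $k$, then $F'\in\mathcal A$.
2. $B(0)$ is finite.

The first says that surplus cash can be kept for later use. It allows borrowing limits, fixed costs and price impact. It implies that, for every constant $c$,
$$\sum_{l\le k}(F_l-F'_l)\le c\ \text{ for all }k\quad\Longrightarrow\quad B(F')\ge B(F)-c. \tag{1}$$
In particular, $B$ is finite and continuous. A market is *conical* if $\lambda\mathcal A=\mathcal A$ for all $\lambda>0$. Then $B$ is positively homogeneous and $B(0)=0$.

Our three main examples are given by a set $\mathcal G$ of terminal trading gains. In them, $F\in\mathcal A$ means that $\sum_kF_k+G\ge0$ for some $G\in\mathcal G$, so that
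$$B(F)=\sup_{G\in\mathcal G}\ \min_{\xi\in\Xi}\Big(\sum_kF_k+G\Big)(\xi).$$

* *Portfolio constraints.* There are $J$ stocks with price process $S$ and a closed convex set $C\subset\mathbb R^J$ containing $0$. The gains are $\sum_{k=1}^K\theta_{k-1}\cdot(S_k-S_{k-1})$, with $\theta$ adapted and $C$-valued. The cash position is unrestricted. The model of [13] is $C=\mathbb R^J$.
* *Static options.* Finitely many European options are traded at stage $0$ only. If $g$ is the vector of their payoffs minus their prices, the gains are $h\cdot g$, with $h$ an arbitrary constant vector.
* *Transaction costs.* One stock is bought at $(1+\varepsilon)S_k$ and sold at $(1-\varepsilon)S_k$, where $S>0$ and $\varepsilon\in(0,1)$. The gains are $-\sum_{k=0}^KS_k(\Delta\theta_k+\varepsilon|\Delta\theta_k|)$, with $\theta$ adapted, $\Delta\theta_k=\theta_k-\theta_{k-1}$ and $\theta_{-1}=\theta_K=0$.

Such a market is *arbitrage-free* if no $G\in\mathcal G$ is nonnegative and nonzero. In that case $B(0)=0$. The last two examples are conical.

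We now define the constants. For $t\ge0$, let $R_t$ be the random variable with values in $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ and mean $t$. For $n\in\mathbb Z$ and $a\ge0$, put
$$W_0(n,a)=(-n)^+,\qquad W_m(n,a)=\max_{0\le t\le a}\mathbb E\,W_{m-1}(n-R_t,\,a-t)\quad(m\ge1). \tag{2}$$
Also put $W_\infty(n,a)=\mathbb E(\Pi_a-n)^+$, where $\Pi_a$ is Poisson with mean $a$, and let
$$\gamma_m(N)=W_m(N,N).$$
For a function $\phi$ on the integers, $t\mapsto\mathbb E\phi(R_t)$ is its piecewise linear interpolation. In particular, $W_1(n,a)=(a-n)^+$.

**Lemma 1** *The functions $W_m$ have the following properties.*

1. *$W_m$ is nonnegative, continuous in $a$ and convex in $n$. The difference $W_m(n-1,a)-W_m(n,a)$ lies in $[0,1]$, and equals $1$ when $n\le0$.*
2. *$W_m$ is convex in $a$.*
3. *$W_m$ increases to $W_\infty$ as $m\to\infty$.*

**Proof.** The properties in 1 hold for $W_0$ and are preserved by (2).

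We prove 2 by induction. Fix $a_0>0$ and let $t_0$ attain the maximum in (2) at $a_0$. If $t_0<a_0$, consider the function $a\mapsto\mathbb EW_{m-1}(n-R_{t_0},a-t_0)$. If $t_0=a_0$, consider $a\mapsto\mathbb EW_{m-1}(n-R_a,0)$. In either case the function is convex near $a_0$, lies below $W_m(n,\cdot)$ and touches it at $a_0$. Thus the continuous function $W_m(n,\cdot)$ has a local supporting line at every $a_0>0$.

If it were not convex, its excess over some chord would have a positive maximum. At the leftmost maximizer, the local supporting line of the excess would be horizontal. The excess would then be maximal in a whole neighbourhood of that point, a contradiction.

For 3, taking $t=0$ gives $W_m\ge W_{m-1}$. By Jensen's inequality, $\mathbb E\phi(R_t)\le\mathbb E\phi(\Pi_t)$ for convex $\phi$. Hence
$$\mathbb EW_\infty(n-R_t,a-t)\le\mathbb EW_\infty(n-\Pi_t,a-t)=W_\infty(n,a),$$
and $W_m\le W_\infty$ follows by induction. Conversely, iterating (2) gives
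$$W_m(n,a)\ge\mathbb E(R_{t_1}+\dots+R_{t_m}-n)^+ \tag{3}$$
for independent summands and any nonnegative $t_i$ with sum $a$. With $t_i=a/m$, the sum converges to $\Pi_a$ in law and has mean $a$, so the right side tends to $W_\infty(n,a)$. $\square$

**Lemma 2** *For $m\ge1$,*
$$W_m(1,a)=a-1+\big((1-a/m)^+\big)^m,$$
*so that $\gamma_m(1)=(1-1/m)^m$. For $N\ge1$ we have $\gamma_\infty(N)=N^{N+1}\mathrm e^{-N}/N!$ and, when $m\ge2$,*
$$\tfrac18\sqrt{\min\{N,m\}}\le\gamma_m(N)\le\min\Big\{\sqrt{N/2\pi},\ \tfrac14\sqrt m\Big\}.$$

**Proof.** By induction, $W_m(n,a)=a-n$ for $n\le0$ and $m\ge1$. Hence $f_m(a)=W_m(1,a)-a+1$ satisfies $f_1(a)=(1-a)^+$ and
$$f_m(a)=\max_{0\le t\le a}(1-t)^+f_{m-1}(a-t).$$
The inequality between arithmetic and geometric means gives the first formula.

The value of $\gamma_\infty$ follows by telescoping, since $(j-N)\mathbb P(\Pi_N=j)=N\,\mathbb P(\Pi_N=j-1)-N\,\mathbb P(\Pi_N=j)$. Stirling's inequalities then give
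$$\sqrt N/\mathrm e\le\gamma_\infty(N)\le\sqrt{N/2\pi}.$$
As $R_t$ has variance at most $1/4$, induction from $m=1$ and concavity of the square root give
$$W_m(n,a)\le\tfrac12\Big(a-n+\sqrt{(a-n)^2+m/4}\Big).$$
This proves the upper bounds.

For the lower bound, let $r=\min\{N,\lfloor m/2\rfloor\}$. Use (3) with $t_1=N-r+r/m$ and $t_i=r/m$ for $i>1$. If $D$ is binomial with parameters $m$ and $r/m$, de Moivre's formula [5] gives
$$\gamma_m(N)\ge\mathbb E(D-r)^+=r\Big(1-\frac rm\Big)\mathbb P(D=r)=\frac{\gamma_\infty(r)\gamma_\infty(m-r)}{\gamma_\infty(m)}\ge\frac{\sqrt{\pi r}}{\mathrm e^2}.$$
Finally, $r\ge\min\{N,m\}/3$ and $\sqrt{\pi/3}/\mathrm e^2>1/8$. $\square$

## 3 Buyer's price

For $a\ge0$, let $\tilde E_a$ be the set of adapted processes $e\ge0$ with $\sum_ke_k\le a$. For an integer $N$, let $E_N$ be the set of integer-valued elements of $\tilde E_N$. Write $Xe$ for the cash-flow $(X_ke_k)_{k=0}^K$. The buyer's price $b_N$ of $N\ge1$ claims is the optimum value of
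$$\begin{aligned}&\underset{V,\,e}{\text{maximize}}&&V\\&\text{subject to}&&(X_0e_0-V,\ X_1e_1,\dots,X_Ke_K)\in\mathcal A,\\&&&e\in E_N.\end{aligned}\tag{BP$_N$}$$
Replacing $E_N$ by $\tilde E_N$ defines the relaxed price $\tilde b_N$. Thus
$$b_N=\max_{e\in E_N}B(Xe),\qquad\tilde b_N=\max_{e\in\tilde E_N}B(Xe).$$

By (1), neither price changes if $X$ is replaced by $X^+$. After a change of monetary unit, we may therefore assume that
$$0\le X\le1,$$
and we do so from now on. For a general $X$, the bounds on the gap are to be multiplied by the largest value of $X^+$.

The plan is to keep the hedge of a fractional strategy and to imitate its exercise decisions with whole claims. The next lemma bounds the resulting cash shortfall.

**Lemma 3** *Let $1\le m\le K+1$, and let $u\in\tilde E_a$ vanish outside the last $m$ stages. Then there is an $e\in E_N$ such that, in every scenario,*
$$\sum_{l\le k}X_l(u_l-e_l)\le W_m(N,a),\qquad k=0,\dots,K.$$

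**Proof.** Put $e=0$ before the last $m$ stages. Consider a stage $k$ at which $i\le m$ stages remain, the current one included. Let $n=N-\sum_{l<k}e_l\ge0$ and $a'=a-\sum_{l<k}u_l$, so that $u_k\le a'$. Define
$$\phi(j)=X_k(u_k-j)+W_{i-1}(n-j,\,a'-u_k),\qquad j=0,1,2,\dots,$$
and let $e_k$ be the smallest minimizer of $\phi$ over $\{0,\dots,n\}$. This choice is adapted.

By Lemma 1, $\phi(j+1)-\phi(j)=1-X_k\ge0$ for $j\ge n$. Hence $e_k$ minimizes $\phi$ over all $j\ge0$, and
$$\phi(e_k)\le\mathbb E\phi(R_{u_k})=\mathbb EW_{i-1}(n-R_{u_k},a'-u_k)\le W_i(n,a').$$
So the accumulated shortfall plus $W_i(n,a')$ does not increase from one stage to the next. This sum starts at $W_m(N,a)$, and its second term is never negative. $\square$

**Theorem 4** *In every market,*
$$0\le\tilde b_N-b_N\le\gamma_{K+1}(N)\le\frac{N^{N+1}\mathrm e^{-N}}{N!}.$$

**Proof.** Apply Lemma 3, with $m=K+1$ and $a=N$, to an optimal $u\in\tilde E_N$. Then use (1) and Lemmas 1 and 2. $\square$

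The error per claim is thus at most $1/\sqrt{2\pi N}$, whatever the horizon, the number of assets or the frictions.

Lemma 3 cannot be improved. At each stage, the payoff can be set so that rounding up and rounding down are equally bad.

**Lemma 5** *Let $m\ge1$ and $N\ge0$ be integers, and let $a\ge0$. There is a finite tree with $m$ stages, carrying adapted processes $X$ with values in $[0,1]$ and $u\ge0$ with $\sum_ku_k=a$, such that every $e\in E_N$ satisfies*
$$\sum_kX_k(u_k-e_k)\ge W_m(N,a)$$
*in at least one scenario.*

**Proof.** For $m=1$, take a single node with $u=a$. Put $X=1$ if $a>N$, and $X=0$ otherwise.

For $m\ge2$, let $t$ attain the maximum defining $W_m(N,a)$, and let $i=\lfloor t\rfloor$. At the root, put $u_0=t$ and
$$X_0=W_{m-1}(N-i-1,a-t)-W_{m-1}(N-i,a-t),$$
which lies in $[0,1]$ by Lemma 1. Below the root, attach the trees already constructed for $(m-1,N-j,a-t)$, one for each $j=0,\dots,N$.

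If $e_0=j$, some scenario through the $j$th subtree has shortfall at least
$$\phi(j)=X_0(t-j)+W_{m-1}(N-j,a-t).$$
The function $\phi$ is convex on $\mathbb Z$, and $\phi(i)=\phi(i+1)$ by the choice of $X_0$. Its minimum is therefore $\mathbb E\phi(R_t)=W_m(N,a)$. $\square$

It remains to show that arbitrage-free markets can force the buyer to imitate $u$. This is done in the next two sections.

## 4 Portfolio constraints

For portfolio constraints there are only two possibilities. Either the relaxation is always exact, or its worst-case error is as large as Theorem 4 permits.

**Theorem 6** *Let $C\subset\mathbb R^J$ be closed and convex with $0\in C$, and let $N,K\ge1$.*

1. *If $C$ is a cone, then $\tilde b_N=b_N=Nb_1$ in every arbitrage-free market with constraint set $C$.*
2. *If $C$ is not a cone, then the supremum of $\tilde b_N-b_N$ over such markets with $K$ periods, and over claims with $0\le X\le1$, equals $\gamma_{K+1}(N)$. The same holds if the prices are required to be positive and arbitrage-free without constraints.*

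**Proof.** Part 1 is the usual lower Snell envelope argument; compare [6, 10]. For a nonterminal node $\nu$ and $y\in\mathbb R^{\mathcal C(\nu)}$, put
$$\rho_\nu(y)=\sup_{\theta\in C}\ \min_{\mu\in\mathcal C(\nu)}\big[y_\mu+\theta\cdot(S_\mu-S_\nu)\big].$$
Absence of arbitrage gives $\min y\le\rho_\nu(y)\le\max y$. Since $C$ is a cone, $\rho_\nu(\lambda y)=\lambda\rho_\nu(y)$ for $\lambda\ge0$. Define $U=X$ at the leaves and $U_\nu=\max\{X_\nu,\rho_\nu(U)\}$ at the other nodes.

Suppose that $e\in\tilde E_N$ and a $C$-valued strategy $\theta$ repay an initial debt $V$. Let $w_\nu$ be the wealth and $a_\nu$ the amount of claims held on arrival at $\nu$. We claim that $w_\nu+a_\nu U_\nu\ge0$. This is clear at the leaves. If it holds at the children of $\nu$, then
$$0\le w_\nu+X_\nu e_\nu+\rho_\nu\big((a_\nu-e_\nu)U\big)\le w_\nu+a_\nu U_\nu.$$
At the root, this gives $V\le NU_0$. Hence $\tilde b_N\le NU_0$.

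Conversely, let $\tau$ be the first stage at which $U=X$. Before $\tau$, hold portfolios that attain $\rho_\nu(U)$ within $\delta$, and hold no stock afterwards. The gains $G$ then satisfy $X_\tau+G\ge U_0-K\delta$. Multiplying by $N$ and letting $\delta\downarrow0$ gives $b_N\ge NU_0$.

In part 2, the upper bound is Theorem 4. If the support function of $C$ took only the values $0$ and $+\infty$, then $C$ would be a cone. So there is a $z\in\mathbb R^J$ with $\sup_{\theta\in C}\theta\cdot z=1$.

Take the tree of Lemma 5 with $m=K+1$ and $a=N$, and call its nodes and scenarios *old*. Put
$$Z_k=\sum_{l=1}^ku_l(1-X_l).$$
In every old scenario, $Z$ is nondecreasing and
$$\sum_kX_ku_k+Z_K=c,\qquad\text{where }c=X_0u_0+N-u_0.$$

Fix $\delta>0$ and give every nonterminal old node two new children, at which $Z$ moves by $\delta$ and $-\delta$, respectively. At these children, let $X=1$ and let $u$ exercise all remaining claims. Continue each of them to stage $K$ by a single path on which $Z$ is constant and $X=u=0$. In the new scenarios, $\sum_kX_ku_k+Z_K=c\pm\delta$.

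Let $S_k=S_0+Z_kz$, with $S_0$ so large that all prices are positive. From each nonterminal node, $Z$ either stays constant or can move both up and down. The market is therefore arbitrage-free even without constraints.

Exercising according to $u$ and holding a constant $\theta\in C$ with $\theta\cdot z$ arbitrarily close to $1$ shows that $\tilde b_N\ge c-\delta$. On the other hand, every $C$-valued strategy gains at most $Z_K$ in each old scenario. For $e\in E_N$, evaluating in the scenario provided by Lemma 5 gives
$$B(Xe)\le\sum_kX_ke_k+Z_K\le c-\gamma_{K+1}(N).$$
The gap is thus at least $\gamma_{K+1}(N)-\delta$. $\square$

Taking $C=\mathbb R^J$ and $N=1$ recovers the exactness theorem of [13]. Part 2 shows that, among closed convex constraints on the risky holdings, that theorem extends to cones and to no other set containing the origin.

## 5 Conical markets

In a conical market, a hedge can be scaled. The buyer of $N$ claims may then imitate a fractional strategy for any amount $a$, and choose $a$ optimally. This leads to the conjugate function
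$$L(v)=\sup_{a\ge0}\{av-W_K(N,a)\},\qquad v\in[0,1].$$
Since $(a-N)^+\le W_K(N,a)$ and $W_K(N,0)=0$, we have $0\le L(v)\le Nv$.

**Theorem 7** *Let $N,K\ge1$.*

1. *In a conical market, let $v=\tilde b_1$. Then $v\in[0,1]$ and*
$$\tilde b_N=Nv\ \ge\ b_N\ \ge\ L(v)\ \ge\ Nv-\gamma_K(N).$$
2. *For every $v\in(0,1)$ and $\delta>0$, there are an arbitrage-free $K$-period market with one static option and a claim with $0\le X\le1$ such that $\tilde b_1=v$ and $b_N\le L(v)+\delta$. The same is true of markets with one stock and any prescribed cost rate $\varepsilon\in(0,1)$.*
3. *In each of these two classes, the supremum of $\tilde b_N-b_N$ is $\gamma_K(N)$.*

**Proof.** *Part 1.* Homogeneity gives $\tilde b_N=Nv$, and (1) gives $0\le v\le1$. Let $u\in\tilde E_1$ be optimal. If $u_0=1$, then $v=X_0$. Otherwise,
$$v=u_0X_0+(1-u_0)B(Xu'),\qquad u'=\frac{(0,u_1,\dots,u_K)}{1-u_0}\in\tilde E_1,$$
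so that $v=X_0$ or $v=B(Xu')$.

If $v=X_0$, immediate exercise gives $b_N=Nv\ge L(v)$. If $v=B(Xu')$, apply Lemma 3 to $au'$ with $m=K$. By (1),
$$b_N\ge B(aXu')-W_K(N,a)=av-W_K(N,a)$$
for every $a\ge0$. Thus $b_N\ge L(v)$. The choice $a=N$ gives the last inequality.

*Part 2.* Let $\Lambda$ be a finite set of positive numbers such that every point of $[0,N/(1-v)]$ is within $\delta$ of $\Lambda$. Start from a root with $X_0=u_0=0$. For each $a\in\Lambda$, attach to it the tree of Lemma 5 for $(K,N,a)$, with $u$ divided by $a$. Attach also two single paths $\xi^0$ and $\xi^1$. On both of them $u_1=1$ and $u_k=0$ for $k>1$, while $X_k=0$ on $\xi^0$ and $X_k=1$ on $\xi^1$ for all $k\ge1$. Then $\sum_ku_k=1$ in every scenario, and
$$Y=\sum_kX_ku_k\in[0,1].$$

Let the static option pay $1-Y$ and cost $1-v$. Its net payoff $v-Y$ is positive at $\xi^0$ and negative at $\xi^1$, so there is no arbitrage. Holding one option and exercising according to $u$ gives $\tilde b_1\ge v$. Now consider the measure with mass $v$ at $\xi^1$ and mass $1-v$ at $\xi^0$. Under it, the net payoff of the option has mean zero, and every strategy in $\tilde E_1$ has mean payoff at most $v$. Hence $\tilde b_1=v$.

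Let $e\in E_N$ and $h\in\mathbb R$, and consider
$$\sum_kX_ke_k+h(v-Y). \tag{4}$$
If $h\le0$, then (4) is nonpositive at $\xi^0$. If $h\ge N/(1-v)$, it is nonpositive at $\xi^1$. Otherwise choose $a\in\Lambda$ with $|h-a|\le\delta$. In some scenario of the corresponding subtree, $\sum_kX_ke_k\le aY-W_K(N,a)$. There, (4) is at most
$$av-W_K(N,a)+(h-a)(v-Y)\le L(v)+\delta.$$
Thus $b_N\le L(v)+\delta$.

For transaction costs, use the same tree and claim. Let $Z_k=\sum_{l=1}^ku_l(1-X_l)$, which increases from $0$ to $1-Y$. With $M=1/\varepsilon$, define
$$S_0=\frac{M+1-v}{1+\varepsilon},\qquad S_k=\frac{M+Z_k}{1-\varepsilon}\quad(k\ge1).$$
The ask price at stage $0$ is $M+1-v$. At every later stage, the bid price is $M+Z_k$ and the ask price is at least $M+1$, so $M+Z_K$ lies between them. Valuing each trade at these prices shows that the gains of any strategy satisfy
$$G\le-(M+1-v)\theta_0+(M+Z_K)\theta_0=\theta_0(v-Y).$$
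Equality holds for the strategy that buys one share at stage $0$ and sells it at stage $K$. Hence this market is arbitrage-free too, and all the estimates above remain valid.

*Part 3.* Since $\gamma_1(N)=0$, we may assume that $K\ge2$. Then $\gamma_K(N)>0$ by Lemma 2. By Lemma 1, $W_K(N,\cdot)$ has a subgradient $v$ at $N$:
$$W_K(N,a)\ge\gamma_K(N)+v(a-N),\qquad a\ge0.$$
Taking $a=0$ shows that $v>0$. Moreover, $W_K(N,a)-(a-N)\le\mathbb E(N-\Pi_a)^+\to0$ as $a\to\infty$, which shows that $v<1$. For this $v$ we have $L(v)=Nv-\gamma_K(N)$, and part 2 applies. $\square$

The transaction cost example is a worst case. Its stock price is of order $1/\varepsilon$, and it is the costs that make it arbitrage-free. For a fixed model, the gap may be much smaller.

Theorem 7 also tells us what remains of the minimax identity [13, Theorem 4] when the martingale measures are replaced by an arbitrary closed convex set. Let $\mathcal T$ be the set of stopping times with values in $\{0,\dots,K\}$.

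**Corollary 8** *Let $K\ge2$, and let $\mathcal Q$ be a nonempty closed convex set of probability measures on $\Xi$. Put*
$$v=\min_{Q\in\mathcal Q}\max_{\tau\in\mathcal T}\mathbb E^QX_\tau,\qquad w=\max_{\tau\in\mathcal T}\min_{Q\in\mathcal Q}\mathbb E^QX_\tau.$$
*Then, with $0\ln0=0$,*
$$0\le v-w\le(K-1)(1-v)\Big(1-(1-v)^{\frac1{K-1}}\Big)\le-(1-v)\ln(1-v).$$
*In particular, $v-w\le(1-1/K)^K<1/\mathrm e$. The first upper bound is best possible for every $K\ge2$ and $v\in(0,1)$.*

**Proof.** The cash-flows with $\mathbb E^Q\sum_kF_k\ge0$ for all $Q\in\mathcal Q$ form a conical market, in which $B(F)=\min_{Q\in\mathcal Q}\mathbb E^Q\sum_kF_k$. Since $X\ge0$, we have $b_1=w$.

Every $u\in\tilde E_1$ is the average, over $s\in(0,1]$, of the strategies that exercise when $u_0+\dots+u_k$ first reaches $s$. Together with the minimax theorem [16, Corollary 37.3.2], this gives $\tilde b_1=v$.

By Lemma 2, for $N=1$ the supremum defining $L(v)$ is attained at $a=K(1-(1-v)^{1/(K-1)})$. Substituting this value into Theorem 7 gives the first bound. The second follows from $1-\mathrm e^{-x}\le x$, and the bound $(1-1/K)^K$ is $\gamma_K(1)$.

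For sharpness, note that linear programming duality gives, in any arbitrage-free market with static options,
$$B(F)=\min\Big\{\mathbb E^Q\sum_kF_k\ \Big|\ Q\text{ a probability measure},\ \mathbb E^Qg=0\Big\}. \tag{5}$$
So part 2 of Theorem 7 applies. $\square$

## 6 Computation

With static options, the relaxed problem is a linear program, and its solution can be rounded efficiently. One might hope that another method would come closer to $b_N$. We show that in the worst case it cannot.

We use the following theorem of Guruswami and Lee [8, Theorem 1.1]. For any fixed integers $q,d\ge2$ and $r\ge1$, it is NP-hard to distinguish between two cases for a hypergraph whose edges have $qd$ vertices each:

* **Yes:** the vertices can be coloured with $d$ colours so that every edge has at least $q-1$ vertices of each colour.
* **No:** every colouring with $r$ colours has a monochromatic edge.

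**Theorem 9** *Fix $N\ge1$ and $K\ge2$. Consider arbitrage-free $K$-period markets with static options, where the input lists the tree and the rational values of $X\in[0,1]$ and $g$. The number of options is part of the input.*

1. *A strategy $e\in E_N$ with $B(Xe)\ge b_N-\gamma_K(N)$ can be found in polynomial time.*
2. *For every $\delta>0$, there is a number $c$ such that it is NP-hard to distinguish $b_N\ge c$ from $b_N\le c-\gamma_K(N)+\delta$.*

*Hence, unless P = NP, the constant in part 1 cannot be lowered.*

**Proof.** *Part 1.* Solve the relaxed linear program with the additional constraint $u_0=0$. If its value is at most $NX_0$, immediate exercise is optimal, by the proof of Theorem 7. Otherwise its solution $u$ attains $\tilde b_N$. In that case compute, backwards from the leaves,
$$D_\nu(n)=\min_{0\le j\le n}\Big\{X_\nu(u_\nu-j)+\max_{\mu\in\mathcal C(\nu)}D_\mu(n-j)\Big\},\qquad n=0,\dots,N,$$
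where the maximum is $0$ at a leaf. The minimizers define an $e\in E_N$ that minimizes the largest value of $\sum_kX_k(u_k-e_k)$ over the scenarios. By Lemma 3, this value is at most $\gamma_K(N)$. Since $B(F)$ depends only on $\sum_kF_k$ here, $B(Xe)\ge\tilde b_N-\gamma_K(N)$.

*Part 2.* We start from the one-option market in the proof of Theorem 7, with $v$ as in part 3 of that proof. Denote its scenarios, prices and integer strategies by $\Xi^0$, $B^0$, $b_N^0$ and $E_N^0$. We may arrange that
$$b_N^0\le Nv-\gamma_K(N)+\delta/4.$$

In (4), only $h\in[0,N/(1-v)]$ matters. So $b_N^0$ depends continuously on $(X,u,v)$, as long as we keep the root, the paths $\xi^0$ and $\xi^1$, and the conditions $0\le X\le1$, $u\ge0$ and $\sum_ku_k=1$. After a small perturbation, with $Y$ redefined accordingly, the data are rational and
$$B^0(Xu)\ge v,\qquad 0\le b^0_N\le Nv-\gamma_K(N)+\delta/2.$$
Let $\mathcal Q^0$ be the set of probability measures on $\Xi^0$ under which $Y$ has mean $v$. It contains a strictly positive measure.

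Let $d\ge2$ be a common denominator of the values of $u$. For $j=1,\dots,d$, let $e^j\in E_N^0$ exercise all $N$ claims when $u_0+\dots+u_k$ first reaches $j/d$. Then $e^j_0=0$ and $\frac1d\sum_je^j=Nu$. Let $r=|E_N^0|$. Choose an integer $q\ge2$ and a rational $\eta\in(0,1)$ such that
$$c:=(1-\eta)(1-1/q)Nv\ge Nv-\delta/2.$$
All these objects depend only on $N$, $K$ and $\delta$.

Now take a hypergraph with vertex set $\mathcal V$ and edge set $\mathcal H$, with edges of size $s=qd$ and without isolated vertices. We build a market on $(\mathcal V\cup\mathcal H)\times\Xi^0$. The first coordinate is revealed at stage $1$, and the second is revealed as in the original tree. The claim has its original payoffs on the copies indexed by vertices, and pays zero on the copies indexed by edges. The options have net payoffs
$$g_H=1_{\{H\}\times\Xi^0}\,(v-Y),\qquad g_{i,\xi}=\eta\,1_{(i,\xi)}-\frac{1-\eta}s\sum_{H\ni i}1_{(H,\xi)},$$
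for $H\in\mathcal H$, $i\in\mathcal V$ and $\xi\in\Xi^0$. This market has polynomial size.

Suppose that $\mathbb E^Qg=0$. Summing the equations $\mathbb E^Qg_{i,\xi}=0$ shows that $Q(\mathcal H\times\Xi^0)=\eta$. It follows that the probability measures with $\mathbb E^Qg=0$ are exactly those of the form
$$Q(H,\xi)=\eta\lambda_HQ_H(\xi),\qquad Q(i,\xi)=\frac{1-\eta}s\sum_{H\ni i}\lambda_HQ_H(\xi),$$
where $\lambda$ is a probability vector on $\mathcal H$ and each $Q_H\in\mathcal Q^0$. One of them is strictly positive, so the market is arbitrage-free.

For $e\in E_N$, write $e(i)\in E_N^0$ for its restriction to the root and the copy indexed by $i$. By (5),
$$B(Xe)=(1-\eta)\min_{H\in\mathcal H}B^0\Big(X\,\frac1s\sum_{i\in H}e(i)\Big). \tag{6}$$

In the Yes case, use $e^j$ on every vertex of colour $j$, and do not exercise on the edge copies. Each average in (6) is then at least $(1-1/q)Nu$, so $b_N\ge c$.

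In the No case, for any $e\in E_N$, the map $i\mapsto e(i)$ is a colouring with $r$ colours. On a monochromatic edge, the average in (6) belongs to $E_N^0$. Hence
$$b_N\le(1-\eta)b_N^0\le c-\gamma_K(N)+\delta.$$

Finally, $B(Xe)$ can be computed by linear programming. An algorithm with guarantee $\gamma_K(N)-2\delta$ would therefore separate the two cases. $\square$

## 7 More general probability models

The rule in Lemma 3 is a Borel function of the past values of $X$ and $u$. Theorem 4 therefore holds, with suprema in place of maxima, on any filtered probability space.

If one is content with the horizon-free constant, there is an explicit rule that also works in continuous time. Put
$$p_n(b)=\mathbb P(\Pi_b\ge n).$$
The rule is to exercise one of $n$ remaining claims as soon as the payoff reaches $p_n(b)$, where $b$ is the amount that the fractional strategy still holds.

**Theorem 10** *Let $(\mathcal F_t)_{t\in[0,T]}$ satisfy the usual conditions, and let $X$ be adapted and right-continuous with values in $[0,1]$. Let $A$ be adapted, right-continuous and nondecreasing, with $A_{0-}=0$ and $A_T=a$. Then*
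$$\tau_n=\inf\{t\mid X_t\ge p_n(a-A_t)\},\qquad n=1,\dots,N,$$
*are stopping times with values in $[0,T]$, and on every path*
$$\int_{[0,t]}X\,dA-\sum_{n=1}^NX_{\tau_n}1_{\{\tau_n\le t\}}\le W_\infty(N,a),\qquad t\in[0,T].$$

**Proof.** Since $p_n(0)=0$, we have $\tau_n\le T$. The debut theorem [11, Section 1.2] shows that $\tau_n$ is a stopping time, and the infimum is attained by right-continuity.

Fix a path and a time $t$. For $b\in(0,a)$, put
$$\sigma(b)=\inf\{s\mid a-A_s\le b\},\qquad x(b)=X_{\sigma(b)}1_{\{\sigma(b)\le t\}}.$$
Then $\int_{[0,t]}X\,dA=\int_0^ax(b)\,db$. For $n=1,\dots,N$, let $\beta_n=\sup\{b\mid x(b)>p_n(b)\}$, with $\sup\emptyset=0$. Put also $\beta_0=0$ and $\beta_{N+1}=a$. The $\beta_n$ are nondecreasing in $n$, and $x\le p_n$ on $(\beta_n,\beta_{n+1})$ for $n=0,\dots,N$.

Suppose that $x(b)>p_n(b)$. Since $a-A_{\sigma(b)}\le b$ and $p_n$ is increasing, we have $\tau_n\le\sigma(b)\le t$. If $\tau_n=\sigma(b)$, then $X_{\tau_n}>p_n(b)$. If $\tau_n<\sigma(b)$, then $a-A_{\tau_n}>b$, so again $X_{\tau_n}\ge p_n(b)$. Taking the supremum over such $b$ gives
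$$X_{\tau_n}1_{\{\tau_n\le t\}}\ge p_n(\beta_n),$$
which is trivially true when there is no such $b$.

Finally, $\partial_bW_\infty(n,b)=p_n(b)=W_\infty(n-1,b)-W_\infty(n,b)$. Therefore
$$\int_0^ax(b)\,db\le\sum_{n=0}^N\big[W_\infty(n,\beta_{n+1})-W_\infty(n,\beta_n)\big]=W_\infty(N,a)+\sum_{n=1}^Np_n(\beta_n).\qquad\square$$

Consequently, the bound $\tilde b_N-b_N\le N^{N+1}\mathrm e^{-N}/N!$ holds for right-continuous claims with values in $[0,1]$ under any finite price functional that satisfies (1) at all times. The bound in Theorem 10 is best possible by Lemmas 1 and 5, since finite trees are piecewise constant models in continuous time.

All our bounds concern claims settled in cash. With physical delivery under transaction costs, as in [7, 17], the shortfall is a vector, and we have not determined the sharp constant in that case.
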